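# Boosting with Structural Sparsity on Images: A Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split LBI, introduced by Huang, Sun, Xiong and Yao, estimates the support of a linear transform of a regression parameter. Its path consistency rests on an Irrepresentable Condition that can always be met when the design has full column rank. We determine how far the number of measurements can be lowered when the transform is the gradient of a $p$-pixel image. Let $n^\star(p,s)$ be the fewest rows of any design for which Split LBI is path consistent on all images with at most $s$ jumps. If $s\to\infty$ and $s=o(\sqrt{p/\log p})$, then
$$n^\star(p,s)/p\ \longrightarrow\ K(1/2)/\pi=0.53659\ldots,$$
where $K(1/2)$ is the complete elliptic integral of modulus $1/2$. The lower bound holds for every design and every splitting parameter, and Gaussian designs attain it. Already $s=67$ forces $p/4-O(\sqrt p)$ rows, although $O(\log p)$ rows allow recovery by other methods. The bound $p/4-O(\sqrt p)$ also holds for stable recovery by the limiting differential inclusion, even if false positives may enter and leave the path.

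## 1 Introduction

Let $\beta^\star\in\mathbb R^p$ be an image on the $N\times N$ grid, so that $p=N^2$. Orient the $m=2N(N-1)$ edges arbitrarily, and put $(D\beta)_j=\beta_u-\beta_v$ for $j=(u,v)$. We observe
$$y=X\beta^\star+\epsilon,\qquad \gamma^\star=D\beta^\star,\qquad S=\operatorname{supp}(\gamma^\star),\tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ and $\epsilon\sim N(0,\sigma^2I)$. The edges in $S$ are the *jumps* of the image. The task is to recover $\operatorname{sign}(\gamma^\star)$.

Few measurements carry enough information for this. Needell and Ward (2013) reconstruct all images with $s$ jumps stably from $O(s\log p)$ measurements. At low noise, thresholding the reconstructed gradient then gives the signs. Cai and Xu (2015) show that total variation minimization with Gaussian measurements needs order $\sqrt{sp}$ of them on a line, but only polylogarithmically many per jump on a two-dimensional grid.

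More is needed for a regularization path to select the jumps by itself. For the generalized Lasso, conditions were given by Vaiter et al. (2013) and Graczyk et al. (2023). Building on Osher et al. (2016), Huang et al. (2017) showed that variable splitting can weaken these conditions. Their irrepresentable constant tends to zero as the splitting parameter grows exactly when $\ker X\subseteq\ker D_S$. Requiring this for every $S$ means $n\ge p-1$. The later treatment by Cao et al. (2024) also uses an invertible $X^TX$ at this step. These are the closest results we know, and neither says how much undersampling splitting can tolerate.

### 1.1 The Algorithm and the Threshold

For $\nu>0$ let
$$\ell(\beta,\gamma)=\frac1{2n}\|y-X\beta\|_2^2+\frac1{2\nu}\|\gamma-D\beta\|_2^2 .$$
Split LBI starts from zero and iterates
$$\beta_{k+1}=\beta_k-\kappa\alpha\nabla_\beta\ell(\beta_k,\gamma_k),\quad z_{k+1}=z_k-\alpha\nabla_\gamma\ell(\beta_k,\gamma_k),\quad \gamma_{k+1}=\kappa\operatorname{prox}_{\|\cdot\|_1}(z_{k+1}).\tag{1.2}$$
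Thus $\rho_k:=z_k-\gamma_k/\kappa\in\partial\|\gamma_k\|_1$. The limit $\kappa\to\infty$, $\alpha\to0$ is called Split ISS. Both are governed by
$$\Sigma=(I-DA^\dagger D^T)/\nu,\qquad A=\nu X^*X+D^TD,\qquad X^*=X^T/n .$$

Define
$$\delta(\theta)=\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{\theta\,d\omega_1\,d\omega_2}{\theta+4-2\cos\omega_1-2\cos\omega_2},\qquad \delta^\star=\delta(4)=\frac{K(1/2)}\pi .$$
We show that path consistency on all sparse-gradient images needs $(\delta^\star-o(1))p$ measurements under any design, and that $(\delta^\star+o(1))p$ Gaussian measurements suffice.

**Example 1.** The number 4 already appears in denoising. If $X^*X=I$, then $\Sigma^{-1}=\nu I+DD^T$. Take adjacent pixels $u,v$ of equal value, and let $j=(u,v)$. Make the other three neighbours of $u$ lower, and the other three neighbours of $v$ higher. A noiseless Split ISS path without false positives satisfies $(\Sigma^{-1}\rho)_j=0$. Once the six adjacent signs are correct, this reads $(\nu+2)\rho_j+6=0$. Since $|\rho_j|\le1$, we need $\nu\ge4$.

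A Gaussian design behaves like denoising with an effective parameter $\theta$ satisfying $\delta(\theta)\le n/p$, however large $\nu$ is. This explains the value $\delta^\star$. The main work is to prove that no other design does better.

### 1.2 Paper Organization

Section 2 gives the assumptions and basic facts. Section 3 states the theorems, Section 4 presents the ideas behind the lower bound, and Section 5 concludes. The appendices contain the full proofs.

### 1.3 Notation

A vector $c$ indexed by edges is a *flow*, and its value changes sign when an edge is reversed. Its divergence, or net outflow, is $D^Tc$. It is a *circulation* if $D^Tc=0$. We write $L=D^TD$ and $M=\nu\Sigma$. Vectors defined on a subset of the edges are extended by zero.

## 2 Assumptions and Basic Properties

**Assumption 1 (Identifiability of order $s$).** If $X\beta=0$ and $\beta$ has at most $s$ jumps, then $D\beta=0$.

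Without this, some nonconstant image and its negative produce the same data, and no method recovers both.

**Definition 1 (Path consistency).** Let $\mathcal E$ be the event that, for some $k$,
$$\operatorname{supp}(\gamma_l)\subseteq S\ \text{ for all } l\le k,\qquad \operatorname{sign}(\gamma_k)=\operatorname{sign}(\gamma^\star).$$
A pair $(X,\nu)$ satisfying Assumption 1 is *path consistent of order $s$* if every image with at most $s$ jumps admits some $\sigma>0$ with
$$\limsup_{\kappa\to\infty}\ \sup_{\alpha:\ \kappa\alpha\|\nabla^2\ell\|_2\le2}\mathbb P(\mathcal E)>1/2 .$$
Let $n^\star(p,s)$ be the least $n$ for which such a pair exists.

The noise may be arbitrarily small, and an oracle may choose the stopping time. We use two results of Huang et al. (2017).

- Their Theorem 3: the loss is non-increasing along (1.2) if $\kappa\alpha\|\nabla^2\ell\|_2\le2$.
- Their Theorem 6, with Propositions 2–4: suppose that for some $\eta>0$,
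$$\Sigma_{S,S}\succ0,\qquad \|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_\infty\le1-\eta .\tag{IRR}$$
Then $\mathbb P(\mathcal E)\ge1-6/m-3e^{-4n/5}$ when $\sigma$ is small enough, $\kappa$ is large enough and $\alpha$ is small enough.

Eliminating $\beta$ gives
$$w^TMw=\min_\beta\big\{\nu\|X\beta\|_2^2/n+\|w-D\beta\|_2^2\big\}.\tag{2.1}$$
Hence $0\preceq M\preceq I$, and $M$ increases with $\nu$. Under Assumption 1, every principal submatrix of $M$ of size at most $s$ is positive definite. Every circulation satisfies $Mc=c$. Finally, $M$ vanishes on $D(\ker X)$, which has dimension at least $p-n-1$. Therefore
$$\sum_j(1-M_{jj})\ge p-n-1 .\tag{2.2}$$

## 3 Sample Complexity of Split LBI and Split ISS

### 3.1 The Threshold for Path Consistency

**Theorem 1 (Lower bound for every design).**

1. If $s\ge67$, then $n^\star(p,s)\ge p/4-11\sqrt p$.
2. For every $\varepsilon>0$ there are $s_\varepsilon,p_\varepsilon$ such that $n^\star(p,s)\ge(\delta^\star-\varepsilon)p$ whenever $s\ge s_\varepsilon$ and $p\ge p_\varepsilon$.

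**Theorem 2 (Gaussian designs attain the bound).** For every $\varepsilon>0$ there are $\nu,\eta,c>0$ with the following property. Let $X$ have independent $N(0,1)$ entries and $n\ge(\delta^\star+\varepsilon)p$ rows. With probability tending to one as $p\to\infty$, (IRR) holds simultaneously for all $S$ with $|S|\le c\sqrt{p/\log p}$.

**Corollary 1.** If $s\to\infty$ and $s=o(\sqrt{p/\log p})$, then $n^\star(p,s)/p\to\delta^\star$. The same limit holds for the fewest rows with which some $(X,\nu)$ satisfies (IRR) on all supports of size at most $s$.

The corollary follows because (IRR) on these supports implies path consistency. Thus the requirement $n\ge p-1$ can be lowered to $0.537p$. No weakening of the hypotheses in the consistency theorem can take it below $\delta^\star p$, because the conclusion itself fails there.

**Remark 1.** Both lower bounds also hold for the Split Lasso $\min_{\beta,\gamma}\ell+\lambda\|\gamma\|_1$, with $\mathcal E$ replaced by sign consistency at some $\lambda>0$. Part 1 remains true if $\nu$ may depend on $S$. See Appendix A.

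### 3.2 Allowing False Positives along the Path

A false positive can leave a Bregman path again, so the path might reach the correct signs although $\mathcal E$ fails. The next theorem shows that this does not remove the linear barrier for Split ISS.

Take $y=X\beta^\star$, and replace $\gamma-D\beta$ in $\ell$ by $\gamma-D\beta-\xi$. By (2.1), Split ISS becomes
$$\dot\rho=\Sigma(\gamma^\star+\xi-\gamma),\qquad\rho\in\partial\|\gamma\|_1,\qquad\rho(0)=0,\tag{3.1}$$
with $\gamma$ right continuous. Measurement noise corresponds to $\xi\in\operatorname{Im}D$. A general $\xi\in\mathbb R^m$ also allows errors in the splitting residual. Call $\beta^\star$ *stably recovered* if, for every sufficiently small $\xi$, a solution of (3.1) has $\operatorname{sign}\gamma(t)=\operatorname{sign}\gamma^\star$ at some time $t$.

**Theorem 3 (Lower bound for any stopping time).** Let $X$ satisfy Assumption 1 with $s=67$, and let $\nu>0$. If all images with at most 67 jumps are stably recovered, then $n\ge p/4-11\sqrt p$.

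Condition (IRR) implies stable recovery (Appendix E). By Theorem 2, the linear order in Theorem 3 is therefore correct.

## 4 Proof Ideas for the Lower Bound

By (2.2), it suffices to bound the diagonal of $M$ from below. Fix a rectangle $\Lambda$ of pixels. Let $E$ be the set of edges with both ends in $\Lambda$, and $H$ the set with at least one end there. Assume $|H|\le s$ and put
$$\Omega=(M_{H,H})^{-1}.$$
Then $\Omega c=c$ for circulations supported in $H$. For $x,z$ supported in $H$,
$$x^TMx\ge2x^Tz-z^T\Omega z.\tag{4.1}$$

We test the algorithm on images that jump across all of $H$ except one edge $j\in E$. Let
$$\mathcal K_j=\{\operatorname{sign}(D\beta):\operatorname{supp}(D\beta)=H\setminus\{j\}\}.$$

**Lemma 1 (Local condition).** Path consistency of order $s$ implies
$$\langle\Omega e_j,\chi\rangle\le\Omega_{jj}\qquad\text{for all } j\in E,\ \chi\in\operatorname{conv}\mathcal K_j.\tag{4.2}$$

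Choose coordinates in which $j$ goes from $u=(0,0)$ to $v=(-1,0)$, and let $\Lambda_j=[-2,1]\times[-3,3]$. This rectangle meets at most 67 edges. Call $B\subseteq E\setminus\{j\}$ *free* if every component of $B\cup\{j\}$ is an induced tree of the grid. The signs on a free set can be chosen independently, so (4.2) gives
$$\sum_{i\in B}|\Omega_{ji}|\le\Omega_{jj}\qquad\text{for every free }B.\tag{4.3}$$

**Lemma 2 (Diagonal bound).** Condition (4.2) implies (4.3). If $\Lambda_j\subseteq\Lambda$, then (4.3) implies $\Omega_{jj}\le2$ and $M_{jj}\ge5/8$.

This yields the bound $p/4$. For the sharp constant, note that (4.2) is linear in $\Omega$, while $\operatorname{tr}\Omega^{-1}$ is convex. Example 1 suggests that the minimizer on $\mathbb Z^2$ is $\Omega=I+DD^T/4$. On the infinite lattice put
$$M_0=(I+DD^T/4)^{-1},\qquad m_k=(M_0^k)_{jj},\qquad\mu=1/(m_1-m_2).$$
The $m_k$ do not depend on $j$. Since $I-M_0=D(4I+L)^{-1}D^T$, Fourier transformation gives
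$$1-m_1=(1-\delta^\star)/2.\tag{4.4}$$
The next lemma supplies Lagrange multipliers that certify optimality.

**Lemma 3 (Certificate).** There are bounded kernels $Y,T,C$ on pairs of edges of $\mathbb Z^2$, invariant under lattice isometries, such that
$$Y=\mu M_0^2+T+C$$
and the following hold.

1. $T$ is antisymmetric and has finite range.
2. Each row $C_j$ is a uniform limit of finitely supported circulations.
3. $Y_{jj}=-1$. Whenever $\Lambda_j\subseteq\Lambda$, the restriction of the row $Y_j$ to $E\setminus\{j\}$ lies in $\operatorname{conv}\mathcal K_j$.

The difficulty lies in the third property, because the signs of an image must form an acyclic orientation. Planarity reduces this requirement to inequalities on cycles, and we construct a flow that satisfies them.

## 5 Conclusion

Uniform path consistency of Split LBI on images has the sampling threshold $K(1/2)/\pi$, and Gaussian designs are asymptotically optimal among all designs.

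The results concern worst-case images and the large-$\kappa$ regime of the existing theory. They apply to the sparse iterate $\gamma_k$. Huang et al. (2017) also study a projected estimator. Their guarantee for it assumes (IRR) and so meets the same threshold, but we do not prove that this estimator fails. The best constant in Theorem 3 lies in $[1/4,\delta^\star]$ and remains open.

## Appendix A. Proof of the Local Conditions

**Proof of Lemma 1.** We adapt the symmetry argument that Wainwright (2009) used for the Lasso. Put $g=\Omega e_j$. Suppose that some $\chi\in\mathcal K_j$ has $\Delta:=\langle g,\chi\rangle-g_j>0$. Take an image $\beta^\star$ with this sign pattern. Its jump set is $S=H\setminus\{j\}$, and $(Mg)_S=0$.

Let $w=(\alpha/\nu)\sum_{l<k}(\gamma^\star-\gamma_l)$ and $b=(\alpha/\nu)\sum_{l<k}(\beta^\star-\beta_l)$. Summing (1.2) gives
$$z_k=w-Db,\qquad \beta_k/\kappa=Ab-D^Tw+k\alpha X^*\epsilon .$$
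Since $DA^\dagger A=D$, we obtain
$$\rho_k=Mw+k\alpha DA^\dagger X^*\epsilon-(\gamma_k+DA^\dagger\beta_k)/\kappa.\tag{A.1}$$

Suppose $\mathcal E$ occurs at step $k$. Then $w$ is supported in $S$, so $\langle g,Mw\rangle=0$. Also $\langle g,\rho_k\rangle\ge\Delta$, because $\rho_k=\chi$ on $S$ and $|\rho_{k,j}|\le1$.

By Assumption 1, the map $(\beta,\gamma)\mapsto(X\beta,\gamma-D\beta)$ is injective on $\operatorname{Im}A\times\mathbb R^S$. This space contains $(\beta_k,\gamma_k)$, and $\ell(\beta_k,\gamma_k)\le\|y\|_2^2/(2n)$. Hence $\|(\beta_k,\gamma_k)\|_2$ is at most a constant times $\|y\|_2$. Now (A.1) gives
$$\Delta\le k\alpha\langle g,DA^\dagger X^*\epsilon\rangle+C_0\|y\|_2/\kappa,$$
where $C_0$ does not depend on $k,\alpha,\kappa$. The noise is symmetric, so
$$\mathbb P(\mathcal E)\le\tfrac12+\mathbb P(C_0\|y\|_2\ge\kappa\Delta).$$
Letting $\kappa\to\infty$ contradicts Definition 1. ∎

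For the Split Lasso, the optimality condition $\lambda\nu\rho=M(\gamma^\star-\gamma)+\nu DA^\dagger X^*\epsilon$ replaces (A.1) and gives the same conclusion.

**Proof of Lemma 2.** Let $B$ be free and put $S_B=H\setminus(B\cup\{j\})$. Give distinct nonzero values to the components of the graph $(\Lambda,B\cup\{j\})$, and the value zero outside $\Lambda$. The components are induced, so this image has jump set $S_B$.

For $e\in B$, take the indicator of one side of $e$ in its tree. Its gradient is nonzero at $e$ and is supported in $S_B\cup\{e\}$. Adding small multiples of these indicators produces any signs on $B$ and preserves the signs on $S_B$.

Thus $\mathcal K_j$ contains vectors $\chi^\pm$ that agree off $B$ and satisfy
$$\langle\Omega e_j,\chi^+-\chi^-\rangle=2\sum_{i\in B}|\Omega_{ji}|.$$
Since $\mathcal K_j=-\mathcal K_j$, (4.2) implies (4.3).

Next consider the boundaries of the four rectangles
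$$[-1,0]\times[0,2],\quad[-1,0]\times[-2,0],\quad[-2,1]\times[0,3],\quad[-2,1]\times[-3,0],$$
each oriented along $j$. Let $c$ be half their sum. Then $c_j=2$, and $|c|=1$ on the two other edges of the horizontal axis. Off that axis, $|c|=1/2$ on two arcs of five edges and two arcs of nine edges.

Starting from its left end, colour each short arc $1,2,2,1,2$ and each long arc $2,1,1,2,1,2,1,2,1$. Let $B_a$ consist of the edges of colour $a$ and the two axis edges other than $j$.

In $B_1\cup\{j\}$, the component of $j$ is the four-vertex axis with the leaves $(-1,\pm1)$ and $(1,\pm1)$. In $B_2\cup\{j\}$, the leaves are $(-2,\pm1)$ and $(0,\pm1)$. Every other component is a path with at most two edges. So both sets are free.

Off $j$ we have $|c|=(\mathbf 1_{B_1}+\mathbf 1_{B_2})/2$. By (4.3),
$$2=(\Omega c)_j\ge2\Omega_{jj}-\tfrac12(\Omega_{jj}+\Omega_{jj})=\Omega_{jj}.$$

Finally, let $c'$ be the sum of the two unit squares through $j$. Then $c'_j=2$, $\|c'\|_2^2=10$ and $\Omega c'=c'$. Apply (4.1) with $x=e_j$ and $z=(3e_j+c')/8$:
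$$M_{jj}\ge\frac{10}8-\frac{9\Omega_{jj}+12+10}{64}\ge\frac58 .\qquad∎$$

**Proof of Theorem 1, part 1.** The rectangle $\Lambda_j$ fits in the grid for all but at most $16N$ edges. Apply Lemmas 1 and 2 with $\Lambda=\Lambda_j$ to every edge for which it fits. By (2.2),
$$p-n-1\le\tfrac38m+\tfrac58\cdot16N\le\tfrac34p+10N.\qquad∎$$

Only one support was used for each $j$. If $\nu$ depends on the support, apply (2.2) at the largest value used and recall that $M$ increases with $\nu$.

## Appendix B. Proof of the Certificate Lemma

We use the theorem of Lucchesi and Younger (1978) in its planar dual form; see also Grötschel et al. (1985). For a finite planar digraph, consider the polyhedron of nonnegative arc weights that give every directed cycle total weight at least one. Its vertices are indicators of arc sets that meet every directed cycle.

**Lemma 4.** Let $c$ be a flow on a finite simple planar graph, with $|c|\le1$. Suppose that its sum along every cycle of length $k$, in either direction, is at most $k-2$. Then $c$ is a convex combination of sign vectors of acyclic orientations.

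*Proof.* Replace each edge by two opposite arcs, and give the arc $a\to b$ the weight $(1-c(a\to b))/2$. These weights lie in the polyhedron, so they dominate a convex combination of its vertices. Opposite arcs have total weight exactly one. Hence the domination is an equality, and each arc set used contains exactly one arc of each pair. The complements of these sets are acyclic orientations with mean $c$. ∎

Let $\Lambda/j$ denote the graph on $\Lambda$ with $j$ contracted. An acyclic orientation of $\Lambda/j$ is realized by pixel values that decrease along its arcs. Set all pixels outside $\Lambda$ to a very high or a very low constant, each with probability $1/2$. The signs on $H\setminus E$ then average to zero. Consequently,
$$\text{every mean of acyclic orientations of }\Lambda/j\text{ lies in }\operatorname{conv}\mathcal K_j.\tag{B.1}$$

**Proof of Lemma 3.** Keep $j=(u,v)$ with $u=(0,0)$ and $v=(-1,0)$, and write vertices as $(a,b)$. All flows below are preserved by the reflection $b\mapsto-b$ and reversed by $a\mapsto-1-a$. A row with these symmetries extends uniquely to an isometry-invariant kernel.

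*Step 1: the target divergence.* Let $P$ be the transition operator of simple random walk on $\mathbb Z^2$, and put
$$G(x)=\sum_{k\ge0}(k+1)2^{-k}P^k(0,x).$$
We have $D^TM_0^2=(2I-P)^{-2}D^T$. So the divergence of $\mu M_0^2e_j$ is
$$h(a,b)=\tfrac\mu4\big(G(a,b)-G(a+1,b)\big).$$
Since $h(u)-h(v)=\mu(DD^TM_0^2)_{jj}=4\mu(m_1-m_2)=4$, we get $h(0,0)=2$.

Also $G(a,b)=\int_0^\infty te^{-t}I_a(t/4)I_b(t/4)\,dt$, where the modified Bessel function $I_a$ decreases in $a\ge0$. Thus $h\ge0$ for $a\ge0$.

When $k\equiv a+b\pmod 2$,
$$P^k(0,(a,b))=4^{-k}\binom{k}{(k+a+b)/2}\binom{k}{(k+a-b)/2}\le\frac1{k+1},$$
and otherwise this probability is zero. The terms of $G$ with $k\ge10$ therefore sum to at most $\frac43\,2^{-10}$. Summing over $k\le9$ gives the following lower bounds, each within $0.0015$ of the true value.

| $x$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(2,0)$ | $(2,1)$ |
|---|---|---|---|---|---|
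| $G(x)\ge$ | 1.2447 | 0.3444 | 0.1331 | 0.0740 | 0.0361 |

From $h(0,0)=2$ we obtain $\mu/4\le2.23$. Hence
$$h(0,1)\le0.48,\quad h(1,0)\le0.64,\quad h(0,2)\le0.12,\quad h(1,1)\le0.28,\quad h(2,0)\le0.2.\tag{B.2}$$

For $a\ge0$, call $a+|b|$ the *level* of $(a,b)$, and let $h_k$ be the maximum of $h$ on level $k$. The function $G$ has total mass 4 and fourfold symmetry. Therefore
$$\sum_{k\ge3}h_k\le\frac{2.23}4\big(4-1.2447-4(0.3444+0.1331+0.0740)\big)<0.31.\tag{B.3}$$

*Step 2: the antisymmetric part.* Put $t_1=0.68$ and $t_2=0.8$. For $b=1,2$, let $T_j$ equal $t_b$ on $(b,0)\to(b,1)$ and $-t_b$ on $(0,b)\to(0,b+1)$. Extend it by the two reflections, and set it to zero elsewhere.

The isometry $(x_1,x_2)\mapsto(-x_2,b-x_1)$ maps $(b,0)\to(b,1)$ to $j$. It maps $j$ to $(0,b)\to(0,b+1)$. So the kernel $T$ is antisymmetric.

In the quadrant $a,b\ge0$, the nonzero divergences of $T_j$ are as follows.

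| $(0,1)$ | $(1,0)$ | $(0,2)$ | $(1,1)$ | $(2,0)$ | $(0,3)$ | $(2,1)$ |
|---|---|---|---|---|---|---|
| $-0.68$ | $1.36$ | $-0.12$ | $-0.68$ | $1.6$ | $0.8$ | $-0.8$ |

*Step 3: the flow $Y_j$.* On the edge $(-1,b)\to(0,b)$, put flow 1 for $|b|\le1$, flow $0.6$ for $|b|=2$, and flow 0 otherwise. In particular, $Y_{jj}=-1$.

Process the half-plane $a\ge0$ by increasing level. The *load* of a vertex is its inflow plus its value of $h+D^TT_j$. Each vertex divides its load equally among its neighbours on the next level within the half-plane. There are three such neighbours if $b=0$, and two otherwise. The only exceptions are $(0,\pm1)$, which send $0.8$ vertically and the rest horizontally. Extend the flow to $a<0$ by the reversing reflection.

By construction, $D^TY_j=h+D^TT_j$. Using (B.2), the first levels are:

| vertex | load | outgoing flows |
|---|---|---|
| $(0,0)$ | $3$ | $1$ |
| $(0,1)$ | $[1.32,\,1.8]$ | $0.8$ vertical, $[0.52,\,1]$ horizontal |
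| $(1,0)$ | $[2.36,\,3]$ | $[0.78,\,1]$ |
| $(0,2)$ | $[1.28,\,1.4]$ | $[0.64,\,0.7]$ |
| $(1,1)$ | $[0.62,\,1.6]$ | $[0.31,\,0.8]$ |
| $(2,0)$ | $[2.38,\,2.8]$ | $[0.79,\,1]$ |

Every load on level 3 then lies in $[0,\,1.5+h_3]$. Each later vertex has at most two incoming edges and at least two outgoing edges. By induction and (B.3), all later flows lie between 0 and $0.75+\frac12\sum_{k\ge3}h_k<1$. Thus $|Y_j|\le1$, and no horizontal edge carries flow to the left.

The flow also tends to zero at infinity. Beyond level 3 it is a sum, with summable weights, of the edge probabilities of walks that step to a uniformly chosen neighbour on the next level. Such a walk leaves the axis after a geometric time and then has a binomial position. Its largest edge probability on level $k$ therefore tends to zero.

*Step 4: the circulation part.* The flow $C_j=Y_j-T_j-\mu M_0^2e_j$ is divergence free and tends to zero at infinity. So it is the difference across edges of a function $\psi$ on the faces, with $\psi(x)=o(|x|)$.

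Multiply $\psi$ by a cutoff of slope $O(1/R)$ that equals 1 within radius $R$ and 0 beyond radius $2R$. This gives finitely supported circulations that converge uniformly to $C_j$ as $R\to\infty$.

*Step 5: the cycle inequalities.* We first show that the sum of $Y_j$ around any face is at most 2 in absolute value. Outside the column $-1\le a\le0$, opposite sides of a face carry flows of the same direction and of size at most 1, which proves the claim there.

Inside that column, take the face between heights $b\ge0$ and $b+1$. Its counterclockwise sum is the horizontal flow at height $b$, minus that at height $b+1$, plus twice the flow on $(0,b)\to(0,b+1)$. This sum is nonnegative. For $b=0$, $b=1$, $b=2$ and $b\ge3$ it is at most
$$0+2,\qquad0.4+1.6,\qquad0.6+1.4,\qquad0+2,$$
respectively. The faces below the axis follow by symmetry.

Now take a directed simple cycle of length $k$. If it has at least two leftward steps, these contribute at most zero, so its sum is at most $k-2$. Otherwise it bounds a rectangle of width one and height $(k-2)/2$. Summing over the faces gives the same bound.

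By Lemma 4, the restriction of $Y_j$ to $E$ is a mean of acyclic orientations of $\Lambda$. The seven edges meeting $u$ or $v$ carry flows of size 1, so their directions are the same in all these orientations. The only arc leaving $v$, and the only arc entering $u$, is $v\to u$. Contracting it therefore creates no directed cycle. Property 3 now follows from (B.1). ∎

## Appendix C. Proof of the Sharp Lower Bound

**Proof of Theorem 1, part 2.** Let $\Lambda$ be an $r\times r$ square and suppose $s\ge2r(r+1)$. Put
$$J=\{j\in E:\Lambda_j\subseteq\Lambda\},\qquad W=\Omega-I.$$
Then $|J|=2r^2-O(r)$. All error terms below are uniform in $X$, $\nu$, $p$ and the position of $\Lambda$.

The graph $\Lambda/j$ is simple and planar. Every flow on it bounded by $1/3$ satisfies the hypothesis of Lemma 4. So (B.1) and (4.2) give $\sum_{i\in E\setminus\{j\}}|\Omega_{ji}|\le3\Omega_{jj}$. With Lemma 2, this yields
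$$\sum_{i\in E}|W_{ji}|\le7\qquad(j\in J).\tag{C.1}$$

By (4.2) and property 3 of Lemma 3, $\sum_{i\in E}\Omega_{ji}Y_{ji}\le0$ for $j\in J$. Since $Y_{jj}=-1$,
$$\sum_{j\in J}\sum_{i\in E}W_{ji}\,(\mu M_0^2+T+C)_{ji}\le|J|.\tag{C.2}$$
We treat the three terms separately.

- Since $W$ is symmetric, the terms involving $T$ cancel over $J\times J$. The remaining ones sum to $O(r)$, by finite range and (C.1).
- Fix $\zeta>0$. For all but $O_\zeta(r)$ edges $j\in J$, the row $C_j$ is uniformly within $\zeta$ of a circulation supported in $E$. The matrix $W$ annihilates that circulation, so row $j$ contributes at most $7\zeta$ in absolute value. The terms involving $C$ therefore sum to $o(r^2)$.
- The entries of $M_0^2$ tend to zero with distance. By (C.1), its terms with $i\in E\setminus J$ sum to $o(r^2)$.

Dividing (C.2) by $\mu$ and adding $\operatorname{tr}(M_0^2)_{J,J}=m_2|J|$ gives
$$\operatorname{tr}\big(\Omega_{J,J}(M_0^2)_{J,J}\big)\le m_1|J|+o(r^2).$$

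Let $Q=(M_0)_{J,J}$, so that $Q^2\preceq(M_0^2)_{J,J}$. Apply (4.1) with $x=e_j$ and $z=Qe_j$, and sum over $j\in J$:
$$\operatorname{tr}M_{J,J}\ge2m_1|J|-\operatorname{tr}(\Omega_{J,J}Q^2)\ge m_1|J|-o(r^2).$$
By (4.4), $\sum_{j\in J}(1-M_{jj})\le(1-\delta^\star)r^2+o(r^2)$.

Place $\lfloor N/r\rfloor^2$ disjoint squares in the grid. Their sets $J$ miss $O(p/r+Nr)$ edges, each of which contributes at most 1 to (2.2). Hence
$$p-n-1\le\big(1-\delta^\star+o_{r\to\infty}(1)\big)p+O(Nr).$$
Choose $r$ large in terms of $\varepsilon$, set $s_\varepsilon=2r(r+1)$, and then take $p$ large. ∎

## Appendix D. Proof for Gaussian Designs

**Proof of Theorem 2.** The resolvent approximation below is of the type introduced by Marchenko and Pastur (1967). We prove the entrywise version that we need. Choose $\theta_0>4$ and then $\nu\ge1$ such that
$$\theta_0/\nu+\delta(\theta_0)/(\delta^\star+\varepsilon)<1.\tag{D.1}$$
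Constants may depend on $\varepsilon$, and $p$ is large throughout.

*Step 1: invertibility.* The eigenvalues of $L$ are $4\sin^2\frac{\pi k}{2N}+4\sin^2\frac{\pi l}{2N}$ for $0\le k,l<N$. The eigenvectors with eigenvalue below 1 span a space $V_0$ of dimension at most $(N/3+1)^2\le n/4$.

The extreme singular values of an $n\times d$ Gaussian matrix are at least $\sqrt n-\sqrt d-t$ and at most $\sqrt n+\sqrt d+t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). So, except with probability $2e^{-n/32}$, we have $\|X\|_2\le3\sqrt n$ and $\|X\beta\|_2\ge\sqrt n\|\beta\|_2/4$ on $V_0$.

On this event, write $\beta=\beta'+\beta''$ with $\beta'\in V_0$ and $\beta''\perp V_0$. Then
$$\|\beta''\|_2\le\|D\beta\|_2,\qquad\|\beta'\|_2\le4\|X\beta\|_2/\sqrt n+12\|\beta''\|_2.$$
It follows that $A\succeq c_0I$ for a constant $c_0>0$.

Put $L'=L+I/p$, $\Gamma=\nu X^*X$ and $R=(\Gamma+L')^{-1}$. On the same event, $\|R-A^{-1}\|_2=O(1/p)$. We always have $\|R\|_2\le p$. Hence $\|R\|_2^{3/2}$ has bounded $L^q$ norm, uniformly for $2\le q\le3\log p$.

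*Step 2: concentration.* For unit vectors $a,b$, the gradient of $f(X)=a^TRb$ is
$$-\tfrac\nu n\big(XRb\,(Ra)^T+XRa\,(Rb)^T\big).$$
Since $R\Gamma R\preceq R$, its Euclidean norm is at most $2\sqrt{\nu/n}\,\|R\|_2^{3/2}$. The Gaussian inequality $\|f-\mathbb Ef\|_{L^q}\le C_1\sqrt q\,\||\nabla f|\|_{L^q}$ (Pisier, 1986) gives
$$\|a^T(R-\mathbb ER)b\|_{L^q}=O(\sqrt{q/n})\qquad(2\le q\le3\log p).\tag{D.2}$$

*Step 3: the mean.* Let $\vartheta=\nu(1-\operatorname{tr}(\Gamma R)/n)$ and $\theta=\mathbb E\vartheta$. We have $\vartheta\ge0$, because $\Gamma R$ has rank at most $n$ and eigenvalues in $[0,1]$. Gaussian integration by parts gives
$$\mathbb E[\Gamma R]=\mathbb E[\vartheta R]-\tfrac\nu n\mathbb E[R\Gamma R].$$
Since $\Gamma R=I-L'R$, (D.2) implies $\operatorname{Var}\vartheta=O(1/n)$. Therefore, in operator norm,
$$(L'+\theta I)\,\mathbb ER=I+O(n^{-1/2}).$$
Substituting this into the definition of $\theta$ yields
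$$\frac\theta\nu+\frac1n\operatorname{tr}\big(\theta(L'+\theta I)^{-1}\big)=1+O(n^{-1/2}).$$
The left side increases with $\theta$, and $p^{-1}\operatorname{tr}\big(\theta_0(L'+\theta_0I)^{-1}\big)\to\delta(\theta_0)$. So (D.1) forces $\theta>\theta_0$. In particular, $\mathbb ER=(L+\theta I)^{-1}+O(p^{-1/2})$.

Put $\Omega_\theta=I+DD^T/\theta$, whose inverse is $I-D(L+\theta I)^{-1}D^T$. Apply (D.2) with $q=3\log p$, Markov's inequality, and a union bound over the $m^2$ entries. With probability tending to one,
$$\zeta:=\max_{i,j}|(M-\Omega_\theta^{-1})_{ij}|=O(\sqrt{\log p/p}).$$

*Step 4: diagonal dominance.* The matrix $\Omega_\theta$ has diagonal $1+2/\theta$ and absolute off-diagonal row sums at most $6/\theta$. In particular, $\|\Omega_\theta\|_\infty\le3$.

Let $w$ be supported in a set $S$ with $|S|\le s$, and put $\rho=Mw$. Then
$$\|\Omega_\theta\rho-w\|_\infty\le3s\zeta\|w\|_\infty.$$
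If $3s\zeta\le1/2$, this gives $\|w\|_\infty\le6\|\rho\|_\infty$. The rows outside $S$ then give
$$\|\rho_{S^c}\|_\infty\le\Big(\frac6{\theta_0+2}+18s\zeta\Big)\|\rho\|_\infty .$$
For $s\le c\sqrt{p/\log p}$ with $c$ small, the bracket is at most $1-\eta$ for a constant $\eta>0$. Hence $\|\rho\|_\infty=\|\rho_S\|_\infty$. Thus $M_{S,S}$ is invertible and (IRR) holds. ∎

## Appendix E. Proof on Stable Recovery

Let $Z=\Sigma^{1/2}$, and consider the polytope $\mathcal P=\{q\in\operatorname{Im}Z:\|Zq\|_\infty\le1\}$. For $b\in\operatorname{Im}Z$, let $q_b$ solve
$$\dot q\in b-N_{\mathcal P}(q),\qquad q(0)=0,$$
where $N_{\mathcal P}$ is the normal cone. A solution of (3.1) has $\rho=Zq_b$ and $\dot q_b=b-Z\gamma$, with $b=Z(\gamma^\star+\xi)$.

We use the following facts (Brézis, 1973, Chapter III). The path $q_b$ exists and is unique. Its right derivative is the projection of $b$ onto the tangent cone, and its speed is non-increasing. Moreover, $\|q_b(t)-q_{b'}(t)\|_2\le t\|b-b'\|_2$.

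**Lemma 5.** Let $F$ be the face of $\mathcal P$ that maximizes $\langle b,\cdot\rangle$. For all small $h\in\operatorname{Im}Z$, the path $q_{b+h}$ enters $F$ by a time $T_b$ independent of $h$, and stays there. On $F$ its velocity is the projection of $h$ onto the tangent cone of $F$. As $h\to0$, the entrance point tends to the point $\bar q_b$ at which $q_b$ stops.

*Proof.* There are finitely many tangent cones. So outside $F$, the projection of $b$ has norm at least some $c>0$. If $\|h\|_2\le c/4$, the velocity $w$ of $q_{b+h}$ outside $F$ satisfies
$$\langle b,w\rangle=\|w\|_2^2-\langle h,w\rangle\ge3c^2/8.$$
The path therefore enters $F$ in bounded time and cannot leave.

The velocity then lies in the tangent cone of $F$, so it is the projection of $b+h$ onto that cone. This equals the projection of $h$, because $b$ is orthogonal to the cone. The entrance point is thus within $T_b\|h\|_2$ of $q_{b+h}(T_b)$. That point is within $T_b\|h\|_2$ of $q_b(T_b)=\bar q_b$. ∎

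**Proof of Theorem 3.** Fix $j$ such that $\Lambda=\Lambda_j$ fits in the grid, and put $g=\Omega e_j$. It suffices to prove (4.3). Lemma 2 and the count in Appendix A then finish the proof. Write $V_S=\{w\in\operatorname{Im}Z:(Zw)_S=0\}$, the orthogonal complement of $Z\mathbb R^S$ in $\operatorname{Im}Z$.

*Step 1: entrance through the relative interior.* Let an image with jump set $S$ be stably recovered, and put $b=Z\gamma^\star$. Its signs are attained by some point of $\mathcal P$. Hence the maximizing face is
$$F=\{q\in\mathcal P:(Zq)_S=\operatorname{sign}\gamma^\star_S\}.$$

Take a small $h\in V_S$. At a time of sign consistency, $q_{b+h}$ lies in $F$ and has velocity $h+Z(\gamma^\star-\gamma)\in V_S$. The second term is orthogonal to $V_S$, so this velocity equals $h$.

The velocity at entrance is a projection of $h$ with norm at least $\|h\|_2$, so it also equals $h$. Thus $h$ lies in the tangent cone of $F$ at the entrance point. In particular, $F$ has direction space $V_S$.

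Choose $q^\circ$ in the relative interior of $F$, and let $h=\tau(\bar q_b-q^\circ)$ with $\tau\downarrow0$. For small $\tau$, any facet of $F$ containing the entrance point also contains $\bar q_b$. But $h$ points strictly out of such a facet. So for these $h$, the entrance point lies in the relative interior of $F$.

*Step 2: adding one weak jump.* For an image $\beta$, define $\Theta(\beta)=\langle g,Z\bar q_{ZD\beta}\rangle$. Let $\beta^0$ have jump set $S_0$. Let $e\notin S_0$ satisfy $S:=S_0\cup\{e\}\subseteq H\setminus\{j\}$, and let $D\phi$ be supported in $S$ and nonzero at $e$. We claim that
$$\Theta(\beta^0+a\phi)\to\Theta(\beta^0)\qquad\text{as }a\downarrow0.\tag{E.1}$$

Write $b_a=ZD(\beta^0+a\phi)$, with maximizing face $F_a$. For small $a>0$, Step 1 and $\Sigma_{S,S}\succ0$ show that $F_a$ is a facet of $F_0$.

Take $h$ as at the end of Step 1 for $b_a$. Let $t_0\le t_1\le T_{b_a}$ be the entrance times of $q=q_{b_a+h}$ into $F_0$ and $F_a$. The point $q(t_1)$ lies in the relative interior of the facet $F_a$. So if $t_0<t_1$, the path lies in the relative interior of $F_0$ just before $t_1$. Its velocity there is
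$$w=\operatorname{proj}_{V_{S_0}}(aZD\phi+h).$$
Every earlier velocity on $[t_0,t_1)$ is a projection of $w$ onto a cone and has norm at least $\|w\|_2$. It therefore equals $w$. Hence $q(t_1)-q(t_0)=(t_1-t_0)w$, which also holds if $t_0=t_1$.

The projection of $ZD\phi$ onto $V_{S_0}$ lies in $Z\mathbb R^S$. This space is orthogonal to $Zg$, since $(\Sigma g)_S=0$. Thus
$$|\langle Zg,q(t_1)-q(t_0)\rangle|\le T_{b_a}\|Zg\|_2\|h\|_2.$$
Let $h\to0$ and then $a\to0$. Lemma 5, applied at $b_a$ and at $b_0$, gives (E.1).

*Step 3: comparing two sign patterns.* Let $B$ be free, and start from the image with jump set $S_B$ constructed in Appendix A. Add the jumps $e\in B$ one at a time, using the indicators constructed there. Do this once with the signs of $g_e$ and once with the opposite signs, choosing arbitrarily if $g_e=0$.

For any $\zeta>0$, (E.1) gives images $\beta^\pm$ with $|\Theta(\beta^+)-\Theta(\beta^-)|\le\zeta$. On $H\setminus\{j\}$ their terminal vectors $Z\bar q$ equal their sign patterns. At $j$ these vectors lie in $[-1,1]$. Therefore
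$$2\sum_{e\in B}|g_e|-2g_j\le\zeta .$$
Letting $\zeta\to0$ proves (4.3). ∎

Finally, we check that (IRR) implies stable recovery. Apply Lemma 5 to (3.1) restricted to $S$, where the maximizing face is a vertex. This path reaches $\rho_S=\operatorname{sign}\gamma_S^\star$ in bounded time, and then $\gamma_S=\gamma_S^\star+O(\|\xi\|_2)$. On bounded time intervals,
$$\rho_{S^c}=\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\rho_S+O(\|\xi\|_2).$$
For small $\xi$ these coordinates stay in $(-1,1)$, so the restricted path solves (3.1).
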